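\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cd}{C_{\mathrm{disc}}}
\newcommand{\tY}{\widetilde{Y}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Convexity Proof of Total Variation Guarantees\\
for Sampling with Stochastic Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

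\begin{document}
\maketitle

\begin{abstract}
SLIPS samples from an unnormalized density by discretizing a Stochastic
Localization process. Kellermann recently bounded its error in total variation,
showing that a number of steps nearly linear in the dimension suffices. We give
a short elementary proof of his theorem. The log-likelihood ratio between an
exact step and a step of the algorithm is convex, and comparing it with one
tangent plane bounds the error of that step. This replaces Girsanov's theorem,
as well as the I-MMSE identity used in the discrete-time analysis of Reeves and
Pfister. The resulting bound is slightly stronger than Kellermann's.
\end{abstract}

\section{Introduction}

Suppose that a probability density $\pi$ on $\R^d$ can be evaluated up to a
constant, and that we want to draw a sample from it. This is a basic task in
Bayesian inference and statistical physics. When $\pi$ has several distant
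modes, local Markov chains move between them slowly. Grenioux, Noble, Gabri\'e
and Durmus \cite{SLIPS} addressed this difficulty with \emph{Stochastic
Localization via Iterative Posterior Sampling} (SLIPS). Their algorithm
simulates increasingly accurate noisy observations of a sample, following the
Stochastic Localization approach of \cite{Eldan,Montanari}.

Closely related schemes drive score-based generative models. Chen et al.\
\cite{Chen} analyzed these through Girsanov's theorem, and Benton et al.\
\cite{Benton} refined the analysis to obtain a nearly linear dependence on $d$.
Kellermann \cite[Theorem 3.2]{Kel} adapted this method to prove a total
variation (TV) guarantee for SLIPS. His proof represents the observations by a
stochastic differential equation (SDE), interpolates the algorithm in continuous
time, and changes measure on path space. The last step is justified by a
stopping argument from \cite{Chen}.

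A more elementary approach, and the closest to ours, is due to Reeves and
Pfister \cite{RP}. They apply the chain rule for the Kullback--Leibler (KL)
divergence in discrete time and express the result through mutual information.
The decisive estimate then comes from the I-MMSE identity \cite{GSV}, which
relates the derivative of mutual information to the minimum mean squared error.
Further bounds in terms of this error were obtained by Aghapour, Bayraktar and
Zhang \cite{ABZ}, by Aghapour and Bayraktar \cite{AB}, and, with a short proof,
by Wainwright \cite{Wai}.

\paragraph{Contributions.}
We show that the decisive estimate follows, up to a harmless factor of two, from
the fact that a convex function lies above its tangent planes. This gives a
complete proof of Kellermann's theorem that involves only the grid times and
uses nothing from information theory beyond the chain rule and Pinsker's
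inequality. It covers arbitrary grids and randomized, warm-started estimators.
We also correct a misprint in the accuracy assumption of \cite{Kel}; see
Remark~\ref{rem:squares}.

\paragraph{Outline.}
Section~\ref{sec:slips} describes the algorithm. Section~\ref{sec:tv} states the
guarantee and the lemmas behind it. Section~\ref{sec:compare} compares the
argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The
whole proof is in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
We write $\N(m,v)$ for the Gaussian law with mean $m$ and covariance
$v\mathrm{I}_d$, and $x_+=\max\{x,0\}$. A law and its density share a symbol, and
$\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The score is
$\nabla\log\pi=\nabla\pi/\pi$, where $\nabla\pi$ is the weak gradient. If $\pi$
has no weak gradient, the norms of the score are taken to be infinite.

\section{The SLIPS algorithm}\label{sec:slips}

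\subsection{The observation process}

Let $X\sim\pi$, let $B$ be a Brownian motion independent of $X$, and fix
$\sigma>0$ and a grid $0<t_0<\dots<t_K=T$ with steps $\delta_k=t_{k+1}-t_k$. The
observations are $Y_k=t_kX+\sigma B_{t_k}$, with laws $p_{t_k}$. Thus
\begin{equation}\label{eq:exact}
  Y_{k+1}=Y_k+\delta_kX+\sigma\sqrt{\delta_k}\,G_k,
\end{equation}
where the $G_k$ are i.i.d.\ standard Gaussian vectors, independent of $(X,Y_0)$.
The law of $Y_K/T$ is $\pi_T\coloneqq\pi*\N(0,\sigma^2/T)$, which approximates
$\pi$ for large $T$.

\begin{assumption}\label{ass:moment}
The target satisfies $\E\|X\|^2<\infty$.
\end{assumption}

\subsection{SLIPS: The recursion}

SLIPS replaces the unknown $X$ in \eqref{eq:exact} by an estimate of the
posterior mean $U_k\coloneqq\E[X\mid Y_k]$. It draws $\tY_0$ from an
approximation $\tilde p_{t_0}$ of $p_{t_0}$ and iterates
\begin{equation}\label{eq:slips}
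  \tY_{k+1}=\tY_k+\delta_k\,\hat u_k(Z,\tY_0,\dots,\tY_k)
  +\sigma\sqrt{\delta_k}\,G_k .
\end{equation}
The output is $\tY_K/T$, whose law we call $\tilde\pi_T$.

In practice $\hat u_k$ is the average of $M$ iterates of the Metropolis-adjusted
Langevin algorithm (MALA) for the current posterior, started where the previous
chain ended. As in \cite{Kel}, the variable $Z$ collects the random numbers used
by these chains. It is independent of $(X,B)$, and $\tY_0$, $Z$ and $(G_k)_k$
are independent. We allow the $\hat u_k$ to be any measurable functions.

\section{Guarantees in TV distance}\label{sec:tv}

The accuracy of the estimators is measured along the exact observations. Put
\[
  A_k\coloneqq\hat u_k(Z,Y_0,\dots,Y_k),\qquad
  e_k\coloneqq\|A_k-U_k\|_{L^2}.
\]

\begin{assumption}\label{ass:est}
The estimators satisfy
$\frac1{T-t_0}\sum_{k=0}^{K-1}\delta_ke_k^2\le\varepsilon_0^2$.
\end{assumption}

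\begin{remark}\label{rem:squares}
Assumption 3.1 of \cite{Kel} is printed without the squares on $e_k$ and
$\varepsilon_0$. The squared form is the one used there, at the end of the proof
of Lemma A.3, and it matches the assumption of \cite{Benton} on which it is
modeled. The squares are necessary: Appendix~\ref{app:squares} shows that the
theorem is false without them, even for MALA estimators.
\end{remark}

\subsection{Main results}

The grid enters through the constant
\[
  \Cd\coloneqq\frac{\delta_0}{t_0}
  +\sum_{k=1}^{K-1}\frac{(\delta_k-\delta_{k-1})_+}{t_k}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:moment} and~\ref{ass:est}, for every grid,
\begin{equation}\label{eq:main}
  \TV(\tilde\pi_T,\pi)\le\TV(\tilde p_{t_0},p_{t_0})
  +\sqrt{\frac{d\,\Cd}{2}+\frac{T\varepsilon_0^2}{2\sigma^2}}
  +\frac{\sigma}{2\sqrt T}\,\|\nabla\log\pi\|_{L^1(\pi)}.
\end{equation}
In particular, the bound of \cite[Theorem 3.2]{Kel} holds:
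\begin{equation}\label{eq:kel}
  \TV(\tilde\pi_T,\pi)\le\TV(\tilde p_{t_0},p_{t_0})
  +\sqrt{d\,\Cd}+\sqrt{\frac{T\varepsilon_0^2}{\sigma^2}}
  +\frac12\|\nabla\log\pi\|_{L^2(\pi)}\sqrt{\frac{d\sigma^2}{T}}.
\end{equation}
\end{theorem}

For the geometric grid, called log-SNR adapted in \cite{SLIPS}, we recover the
nearly linear step count.

\begin{corollary}\label{cor:steps}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon\in(0,1)$,
$L=\log(T/t_0)$ and $t_k=t_0e^{kL/K}$. Then
$\TV(\tilde\pi_T,\pi)\le\varepsilon$ whenever
\[
  T\ge\frac{4\sigma^2}{\varepsilon^2}\|\nabla\log\pi\|_{L^1(\pi)}^2,\qquad
  K\ge\frac{8dL(1+L)}{\varepsilon^2},\qquad
  \varepsilon_0\le\frac{\sigma\varepsilon}{2\sqrt T},\qquad
  \TV(\tilde p_{t_0},p_{t_0})\le\frac\varepsilon4 .
\]
\end{corollary}

\subsection{Proof strategy}

We keep Kellermann's division into an information error, caused by stopping at
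time $T$, and a discretization error. The first is handled by a classical
heat-kernel estimate (compare \cite{Ledoux94}), which we reprove.

\begin{lemma}\label{lem:info}
We have
$\TV(\pi_T,\pi)\le\frac{\sigma}{2\sqrt T}\|\nabla\log\pi\|_{L^1(\pi)}$.
\end{lemma}

\begin{lemma}\label{lem:disc}
Under Assumptions~\ref{ass:moment} and~\ref{ass:est}, let $P$ be the law of
$(Z,Y_0,\dots,Y_K)$, and let $Q$ be the law of $(Z,\tY_0,\dots,\tY_K)$ when
$\tY_0\sim p_{t_0}$. Then
\[
  \KL(P\,\|\,Q)\le d\,\Cd+T\varepsilon_0^2/\sigma^2 .
\]
\end{lemma}

After centering and scaling, a step of \eqref{eq:slips} is pure Gaussian noise,
while a step of \eqref{eq:exact} is the same noise plus an independent signal.
Lemma~\ref{lem:disc} therefore comes down to the following inequality.

\begin{lemma}\label{lem:step}
Let $V$ be a square-integrable random vector, let $G\sim\N(0,1)$ be independent
of $V$, and put $W=V+G$. Then
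\[
  \KL\big(\Law(W)\,\|\,\N(0,1)\big)\le\E\big\|\E[V\mid W]\big\|^2 .
\]
\end{lemma}

The left side is $\E\phi(W)$, where $\phi$ is the log-likelihood ratio. This
function is convex, its gradient is the posterior mean of $V$, and
$\E\phi(G)\le0$. Evaluating its tangent plane at $W$ at the point $G$ proves the
lemma.

\section{Convexity vs.\ Girsanov and I-MMSE}\label{sec:compare}

Table~\ref{tab:compare} lists what three proofs need in order to bound the KL
divergence by mean squared errors. This is the substantial step in each of them.

\begin{table}[ht]
\centering
\caption{Ingredients of the discretization bound.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & \cite{Kel} & \cite{RP} & This paper\\
\midrule
SDE representation, Girsanov, stopping times & yes & no & no\\
Mutual information and the I-MMSE identity & no & yes & no\\
Noise levels between the grid times & yes & yes & no\\
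Sufficiency of $Y_k$ and $L^2$ orthogonality & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

The comparison of \eqref{eq:exact} with \eqref{eq:slips} by the chain rule is
that of Reeves and Pfister, and our Brownian bridge argument for sufficiency is
a variant of their second proof of the Markov property. They go on to compute
entropies and cross-entropies, which reduces the problem to a lower bound on an
increment of mutual information. That bound they take from \cite{GSV}. The proof
of Lemma~\ref{lem:step} replaces both the computation and the cited theorem.
Wainwright's bound \cite[Theorem 1]{Wai} integrates the derivative of the mean
squared error over each step. We never differentiate or integrate in time. The
final summation by parts is taken from \cite{Benton,Kel}.

The simplification costs a factor of two: the one-step KL bound in \cite{RP} is
half of ours. Likewise, Gross's Gaussian logarithmic Sobolev inequality
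\cite{Gross} gives Lemma~\ref{lem:step} with a factor $\frac12$ on the right. So
the inequality of that lemma is not new. Nor is the use of tangent planes to
bound entropy, which is familiar from concentration for convex functions
\cite{Ledoux97} and from transport proofs of Gaussian inequalities \cite{CE}.
Our observation is that here the given coupling $W=V+G$ already suffices,
because its displacement $V$ has conditional mean exactly $\nabla\phi(W)$.

\section{Conclusion}\label{sec:conclusion}

The TV guarantee for SLIPS follows from one tangent inequality per step,
Pythagoras' theorem and a summation by parts. As in \cite{Kel}, the guarantee is
conditional on the accuracy of the initialization and of the estimators. We have
not addressed the cost of reaching that accuracy with MALA.

\begin{thebibliography}{GNGD24}
\small
\bibitem[AB26]{AB} A.~Aghapour and E.~Bayraktar. Why diffusion sampling can
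ignore ambient dimension: rate-distortion bounds in KL and TV.
arXiv:2605.07969, 2026.

\bibitem[ABZ26]{ABZ} A.~Aghapour, E.~Bayraktar and Z.~Zhang. Entropy-based
dimension-free convergence and loss-adaptive schedules for diffusion models.
arXiv:2601.21943, 2026.

\bibitem[BDDD24]{Benton} J.~Benton, V.~De~Bortoli, A.~Doucet and
G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via
stochastic localization. In \emph{ICLR}, 2024.

\bibitem[CCL+23]{Chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~Zhang.
Sampling is as easy as learning the score: theory for diffusion models with
minimal data assumptions. In \emph{ICLR}, 2023.

\bibitem[CE02]{CE} D.~Cordero-Erausquin. Some applications of mass transport to
Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161:257--269,
2002.

\bibitem[Eld13]{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog
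via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569,
2013.

\bibitem[GNGD24]{SLIPS} L.~Grenioux, M.~Noble, M.~Gabri\'e and A.~Durmus.
Stochastic localization via iterative posterior sampling. In \emph{ICML}, 2024.

\bibitem[Gro75]{Gross} L.~Gross. Logarithmic Sobolev inequalities.
\emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem[GSV05]{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and
minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform.
Theory}, 51:1261--1282, 2005.

\bibitem[Kel26]{Kel} J.~Kellermann. Total variation guarantees for sampling with
stochastic localization. arXiv:2603.29555, 2026.

\bibitem[Led94]{Ledoux94} M.~Ledoux. Semigroup proofs of the isoperimetric
inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.}, 118:485--510,
1994.

\bibitem[Led97]{Ledoux97} M.~Ledoux. On Talagrand's deviation inequalities for
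product measures. \emph{ESAIM Probab. Stat.}, 1:63--87, 1997.

\bibitem[Mon23]{Montanari} A.~Montanari. Sampling, diffusions, and stochastic
localization. arXiv:2305.10690, 2023.

\bibitem[RP25]{RP} G.~Reeves and H.~D.~Pfister. Information-theoretic proofs for
diffusion sampling. arXiv:2502.02305, 2025.

\bibitem[Wai26]{Wai} M.~J.~Wainwright. Denoising growth complexity: data
geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\end{thebibliography}

\newpage
\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:tv}.
Appendix~\ref{app:squares} gives the counterexample announced in
Remark~\ref{rem:squares} and plays no part in those proofs.

\section{Proofs of the main results}\label{app:proofs}

We use Pinsker's inequality, $\TV(P,Q)^2\le\frac12\KL(P\,\|\,Q)$, and the chain
rule: for two laws of a pair $(S,S')$,
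\[
  \KL(P\,\|\,Q)=\KL(P_S\,\|\,Q_S)+\E_P\KL(P_{S'|S}\,\|\,Q_{S'|S}).
\]

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:steps}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is obtained from $\tY_0$ by a Markov kernel. Replacing
$\tilde p_{t_0}$ by $p_{t_0}$ therefore moves its law by at most
$\TV(\tilde p_{t_0},p_{t_0})$, and so
\[
  \TV(\tilde\pi_T,\pi)\le\TV(\tilde p_{t_0},p_{t_0})+\TV(Q,P)+\TV(\pi_T,\pi).
\]
Pinsker's inequality and Lemmas~\ref{lem:info} and~\ref{lem:disc} give
\eqref{eq:main}. Then \eqref{eq:kel} follows from
$\sqrt{a+b}\le\sqrt a+\sqrt b$, $\|\cdot\|_{L^1(\pi)}\le\|\cdot\|_{L^2(\pi)}$
and $d\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Here $\delta_k=\kappa t_k$ with $\kappa=e^{L/K}-1\le2L/K$, since $K\ge L$. Hence
$\Cd=\kappa+(K-1)\kappa(1-e^{-L/K})\le2L(1+L)/K$. The three terms of
\eqref{eq:main} are thus at most $\varepsilon/4$, $\varepsilon/2$ and
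$\varepsilon/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

\begin{proof}
We may assume that $\int\|\nabla\pi\|=\|\nabla\log\pi\|_{L^1(\pi)}$ is finite.
For $h\in\R^d$ we have
$\pi(x)-\pi(x-h)=\int_0^1\langle h,\nabla\pi(x-rh)\rangle\,dr$ for almost every
$x$. Integrating in $x$ and averaging over $h=H\sim\N(0,\sigma^2/T)$ gives
\[
  2\TV(\pi_T,\pi)\le\E\int|\pi(x)-\pi(x-H)|\,dx
  \le\int\E|\langle H,\nabla\pi(x)\rangle|\,dx
  \le\frac{\sigma}{\sqrt T}\int\|\nabla\pi\|.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:disc}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The density of $W$ with respect to $\N(0,1)$ is $e^\phi$, where
\[
  \phi(w)=\log\E\,e^{\langle w,V\rangle-\|V\|^2/2}.
\]
Since $\langle w,\E V\rangle-\frac12\E\|V\|^2\le\phi(w)\le\frac12\|w\|^2$, both
$\phi(W)$ and $\phi(G)$ are integrable. H\"older's inequality shows that $\phi$
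is convex. The gradient of the integrand is bounded for bounded $w$, so we may
differentiate under the expectation, and Bayes' formula gives
$\nabla\phi(W)=\E[V\mid W]$. By Jensen's inequality,
$\E\phi(G)\le\log\E e^{\phi(G)}=0$. As $W-G=V$, the divergence equals
\[
  \E\phi(W)\le\E\big[\phi(W)-\phi(G)\big]
  \le\E\langle\nabla\phi(W),V\rangle
  =\E\big\|\E[V\mid W]\big\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Let $\F_k$ be generated by $Z,Y_0,\dots,Y_k$, and put $m_k=\E\|X-U_k\|^2$. For
$j<k$, the Brownian bridge values
$Y_j-\frac{t_j}{t_k}Y_k=\sigma\big(B_{t_j}-\frac{t_j}{t_k}B_{t_k}\big)$ are
uncorrelated with $B_{t_k}$. Together with $Z$, they are therefore independent
of $(X,Y_k)$. Hence $U_k=\E[X\mid\F_k]$, and Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
  \E\|X-A\|^2=m_k+\E\|U_k-A\|^2
  \qquad\text{for every $\F_k$-measurable $A\in L^2$.}
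\end{equation}
The choice $A=Y_k/t_k$ shows that $m_k\le d\sigma^2/t_k$.

Now condition on $\F_k$. The invertible affine map
$y\mapsto(y-Y_k-\delta_kA_k)/(\sigma\sqrt{\delta_k})$ sends the transition law
$\N(Y_k+\delta_kA_k,\sigma^2\delta_k)$ of the algorithm to $\N(0,1)$. By
\eqref{eq:exact}, it sends $Y_{k+1}$ to $V+G_k$, where
$V=\sqrt{\delta_k}\,(X-A_k)/\sigma$. Since $G_k$ is independent of $(X,\F_k)$,
Lemma~\ref{lem:step} applies conditionally, and the posterior mean in it is
$\E[V\mid\F_{k+1}]=\sqrt{\delta_k}\,(U_{k+1}-A_k)/\sigma$. The laws $P$ and $Q$
agree on their first two coordinates, so the chain rule yields
\[
  \sigma^2\KL(P\,\|\,Q)
  \le\sum_{k=0}^{K-1}\delta_k\,\E\|U_{k+1}-A_k\|^2
  =\sum_{k=0}^{K-1}\delta_k\,(e_k^2+m_k-m_{k+1}).
\]
The equality is \eqref{eq:pyth} with $A=A_k$, used at the indices $k$ and $k+1$.
Finally, $\sum_k\delta_ke_k^2\le T\varepsilon_0^2$ by Assumption~\ref{ass:est},
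and summation by parts gives
\[
  \sum_{k=0}^{K-1}\delta_k(m_k-m_{k+1})
  \le\delta_0m_0+\sum_{k=1}^{K-1}(\delta_k-\delta_{k-1})\,m_k
  \le d\sigma^2\Cd.\qedhere
\]
\end{proof}

\section{Necessity of the squares in Assumption~\ref{ass:est}}
\label{app:squares}

We show that \eqref{eq:kel} can fail if one assumes only
\begin{equation}\label{eq:unsquared}
  \frac1{T-t_0}\sum_{k=0}^{K-1}\delta_ke_k\le\varepsilon_0 .
\end{equation}
Take $d=\sigma=1$ and $\pi=\N(0,1)$, so that the posterior given $Y_k=y$ is
$\N(v_ky,v_k)$ with $v_k=1/(1+t_k)$. Initialize exactly, and let $t_k=1+k/n$ and
$K=n^2$. Then $T=n+1$ and $\Cd=1/n$.

First let $\hat u_0\equiv2n$, and let all later estimators be exact. Since
$e_0<3n$, condition \eqref{eq:unsquared} holds strictly with
$\varepsilon_0=3/n$, and the right side of \eqref{eq:kel} is $O(n^{-1/2})$. On
the other hand, solving \eqref{eq:slips} gives
\[
  v_K\tY_K=v_1(\tY_0+2)+\frac1{\sqrt n}\sum_{k=0}^{K-1}v_{k+1}G_k,
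  \qquad \tY_0\sim\N(0,2).
\]
The mean tends to $1$, and the variance tends to
$\frac12+\int_1^\infty(1+t)^{-2}dt=1$. So the output converges in law to
$\N(1,1)\ne\pi$, and \eqref{eq:kel} fails for large $n$.

The example can be realized with warm-started MALA, whose step sizes and first
starting point are not restricted in \cite{Kel}. Fix $n$. Start the first chain
at $2n$, with a step size so small that its $M$ iterates lie within $1/M$ of
$2n$ in $L^2$. For $k\ge1$ use step size $v_k$, and let $(\xi_j)$ be the $k$-th
chain, standardized to have target $\N(0,1)$. Its proposals $\xi'$ are i.i.d.\
$\N(0,2)$ and are accepted with probability
$\min\{1,e^{(\xi^2-\xi'^2)/4}\}$. The rejection probability $r(\xi)$ is thus
even and at most $1-\E e^{-\xi'^2/4}<\frac12$. This bound and the symmetry of
accepted proposals give
\[
  \E\xi_{j+1}^2\le2+\tfrac12\E\xi_j^2,\qquad
  \E[\xi_{j+l}\mid\xi_j]=r(\xi_j)^l\,\xi_j .
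\]
Hence $\E\xi_j^2\le4+\E\xi_0^2$ and
$\E\big(\frac1M\sum_{j=1}^M\xi_j\big)^2\le3(4+\E\xi_0^2)/M$. By induction on
$k$, the moments $\E\xi_0^2$ stay bounded as $M\to\infty$, whether the chains
are run along $(Y_k)$ or along $(\tY_k)$. The estimators and the output
therefore converge in $L^2$ to those of the previous paragraph. For $M=M(n)$
large enough, \eqref{eq:unsquared} still holds with $\varepsilon_0=3/n$, and the
output still converges in law to $\N(1,1)$.

\end{document}
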